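# Parallel Partial Proximal Minimization Without Compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel partial proximal minimization algorithm of Bertsekas and Tseng averages proximal steps that regularize different subsets of the variables. Its cost values are known to converge to the optimal value when the set of minimizers is nonempty and compact. For averaging weights bounded away from zero, we determine exactly the families of subsets for which this hypothesis can be deleted. The answer consists of two combinatorial conditions. If either holds, the proximal function is even, and the proximal parameters are nondecreasing, then every sequence generated by the algorithm is minimizing, for every closed proper convex cost. If neither holds, then for the quadratic proximal function, any such weights, and any bounded nondecreasing parameters, the algorithm can fail on a Lipschitz convex cost that has a minimizer. We also characterize the families that work when the subsets are used one at a time in essentially cyclic order. There are strictly fewer of these.

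## 1. INTRODUCTION

Let $f:\mathbb R^n\to(-\infty,\infty]$ be a closed proper convex function, and let $\mathcal I$ be a nonempty family of subsets of $\{1,\dots,n\}$. We study the iteration

$$y_I^k\in\arg\min_y\Big\{f(y)+\frac1{c^k}\sum_{i\in I}\phi(y_i-x_i^k)\Big\},\qquad I\in\mathcal I,\tag{1}$$

$$x^{k+1}=\sum_{I\in\mathcal I}\alpha_I^k\,y_I^k,\qquad \alpha_I^k\ge0,\quad\sum_{I\in\mathcal I}\alpha_I^k=1.\tag{2}$$

Throughout, $\{c^k\}$ is positive and nondecreasing. The function $\phi:\mathbb R\to\mathbb R$ is strictly convex and continuously differentiable, with $\phi(0)=\phi'(0)=0$ and $\phi'(t)\to\pm\infty$ as $t\to\pm\infty$. Only the $y_I^k$ with $\alpha_I^k>0$ are computed, and we assume that they exist. This is the parallel partial proximal minimization (PPM) algorithm of Bertsekas and Tseng [BeT94].

Their main result [BeT94, Prop. 2] gives $f(x^k)\to\inf f$ when the set of minimizers is nonempty and compact. Without compactness, for quadratic $\phi$ and $f$ bounded below, it gives monotonicity of the values and convergence to zero of the gradients of the regularized cost. These properties do not by themselves make a sequence minimizing; see Auslender and Crouzeix [AuC89]. In contrast, the ordinary quadratic proximal algorithm is minimizing for every closed proper convex $f$ [Gul91]. Bertsekas and Tseng point out the gap between the two theories.

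For a single set of regularized variables, the quadratic method reduces to the ordinary one in fewer variables. This case and its extensions to monotone operators are treated by Ha [Ha90], by Bredies et al. [BCLN22], and by Li, Rockafellar, and Sun [LRS26], whose variable semidefinite metrics share a common kernel. The reduction is unavailable when several sets are used. For power proximal terms involving all the variables, Oikonomidis et al. [OBLP23] obtain rates under bounded level sets, or after adding an anchoring step.

Our purpose is to decide for which families $\mathcal I$ the algorithm (1)–(2) needs no further assumption on $f$. Proposition 1 answers this for every family, when the weights are bounded away from zero. For example, no assumption is needed if $\mathcal I$ contains a singleton, if it consists of all two-element sets, or if $n\le3$. Some assumption is needed for the family $\{\{1,2\},\{3,4\}\}$. If $\mathcal I$ is the edge set of a cycle, no assumption is needed precisely when the cycle has length at most five. These results concern cost values. The iterates themselves need not converge, as an example in [BeT94, Sec. 3] shows.

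Section 2 develops descent estimates. Section 3 states the main result and proves its positive half, and Section 4 constructs the counterexamples. Section 5 treats sequential use of the sets, and Section 6 gives a consequence for multiplier methods.

## 2. A SUBGRADIENT DESCENT PROPERTY

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Let $\psi$ be the inverse of $\phi'$, and put $\omega(s)=\min\{\psi(s),-\psi(-s)\}$ for $s\ge0$. The function $\omega$ is increasing, and positive for $s>0$.

The optimality condition for (1) provides a subgradient $g_I^k\in\partial f(y_I^k)$ that vanishes outside $I$ and satisfies

$$(y_I^k-x^k)_i=\psi\big(-c^k(g_I^k)_i\big),\qquad i\in I.$$

For $k\ge1$ the value $f(x^k)$ is finite, and we define

$$\delta_I^k=f(x^k)-f(y_I^k),\qquad \epsilon_k=f(x^k)-f(x^{k+1}).$$

Part (a) of the next lemma is a subgradient form of the descent property in [BeT94]. Part (b) compares different subproblems.

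**Lemma 1:** (a) For $k\ge1$,

$$\epsilon_k\ge\sum_I\alpha_I^k\delta_I^k,\qquad \delta_I^k\ge\langle g_I^k,x^k-y_I^k\rangle\ge|g_I^k|\,\omega(c^k|g_I^k|).\tag{3}$$

(b) If $\phi$ is even, $1\le k\le m$, $I,I'\in\mathcal I$, and $i\in I$, then

$$|g_{I'}^m|\,|(y_I^k-x^k)_i|\le\delta_I^k+\delta_{I'}^m.\tag{4}$$

**Proof:** (a) The first inequality follows from convexity and the second from the subgradient inequality. Every term of the inner product is nonnegative. Keeping only a term in which $|(g_I^k)_i|$ is largest gives the third inequality.

(b) Here $\omega=\psi$ on $[0,\infty)$, so the left side of (4) is at most $|g_{I'}^m|\,\omega(c^k|g_I^k|)$. If $|g_{I'}^m|\le|g_I^k|$, this is at most $\delta_I^k$. Otherwise it is at most $|g_{I'}^m|\,\omega(c^m|g_{I'}^m|)\le\delta_{I'}^m$. **Q.E.D.**

Thus $\{f(x^k)\}$ is nonincreasing, and for $k\geq1$ the points $x^k$ and $y_I^k$ lie in the convex set

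$$S=\{x\mid f(x)\le f(x^1)\}.$$

Our convergence proofs are by contradiction. If $\lim f(x^k)>\inf f$, we may translate the origin so that $f(0)+2\theta\le f(x^k)$ for some $\theta>0$ and all $k$. Then (3) and the subgradient inequality at the origin give

$$\sum_{k\geq1}\epsilon_k<\infty,\qquad \langle g_I^k,x^k\rangle\ge\langle g_I^k,y_I^k\rangle\ge2\theta-\delta_I^k.\tag{5}$$

Small subgradients therefore require large iterates, and we will show that the iterates cannot grow fast enough. This general strategy is familiar from descent methods without bounded level sets; see, e.g., [WQJ97]. The difficulty here is that (1) does not restrict the variables outside $I$.

## 3. PARALLEL ALGORITHMS WITHOUT COMPACTNESS

Let $J$ be the intersection of all members of $\mathcal I$. Call a member $I$ *tight* if $I\setminus J$ has at most one element.

Let $G$ be the graph on $\{1,\dots,n\}$ whose edges are the two-element members of $\mathcal I$. Given an orientation of $G$, let $R(j)$ consist of $j$ and all vertices reachable from $j$ by a directed path.

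**Condition A:** Some member of $\mathcal I$ is tight.

**Condition B:** The set $J$ is empty, and for every orientation of $G$ there is a vertex $j$ such that $R(j)$ meets every member of $\mathcal I$.

The following is our main result.

**Proposition 1:** Assume that $\alpha_I^k\ge\alpha>0$ for all $k$ and all $I\in\mathcal I$.

(a) Let Condition A or Condition B hold, and let $\phi$ be even. Then, for every closed proper convex $f$, every sequence generated by (1)–(2) satisfies $f(x^k)\to\inf f$. In particular, each of its cluster points minimizes $f$.

(b) Let both conditions fail, let $\phi(t)=t^2/2$, and let $\{c^k\}$ be bounded. Then, for the given weights and parameters, there exist a Lipschitz convex function $f:\mathbb R^n\to\mathbb R$ with $\min f=f(0)=0$, and a sequence generated by (1)–(2), such that $f(x^k)\ge1$ for all $k$.

In part (a), $f$ need not have a minimizer or be bounded below. Convergence of the values follows from the next two propositions, and the assertion on cluster points then follows from lower semicontinuity. Part (b) is proved in Section 4.

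Under Condition A, much less is required of the weights.

**Proposition 2:** Let $\tau_k$ be the sum of $\alpha_I^k$ over the tight members $I$. Then $f(x^k)\to\inf f$ in each of the following cases:

(a) $J=\emptyset$ and $\sum_k\tau_k=\infty$.

(b) $\phi$ is even and $\sum_{k\ge1}\tau_k/k=\infty$.

**Proof:** Suppose the contrary, so that (5) holds. We first show that there is a constant $A>0$ such that, for every tight $I$ and every $k\ge1$ with $\alpha_I^k>0$,

$$\langle g,y\rangle\le A|g|\,(1+|y_J|),\qquad g=g_I^k,\quad y=y_I^k.\tag{6}$$

Here $y_J$ is the subvector indexed by $J$, and $|y_J|=0$ if $J$ is empty.

Only the term $g_iy_i$ with $I\setminus J=\{i\}$ needs attention. If $g_i>0$ at some iteration, the subgradient inequality at that one iteration gives a constant $A'$ with $z_i\le A'(1+|z_J|)$ for all $z\in S$. If $g_i<0$ at some iteration, we obtain such a bound for $-z_i$. Hence, for a fixed $A'$, we have $g_iy_i\le A'|g_i|(1+|y_J|)$ at all iterations. This proves (6). Write $\delta=\delta_I^k$.

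(a) By (5) and (6), $2\theta\le\delta+A|g|$. In view of (3) and $c^k\ge c^0$, $\delta$ is bounded below by a positive constant. Thus $\epsilon_k$ is at least a fixed positive multiple of $\tau_k$, contradicting (5).

(b) Choose $m\ge1$ with $A\sum_{l\ge m}\epsilon_l\le\theta$, and let $k\ge m$. Every member contains $J$, so (4) applies to every displacement of a coordinate in $J$. This gives

$$|g|\,|y_J|\le|g|\,|x^m|+\sum_{l=m}^{k-1}(\epsilon_l+\delta)+2\delta\le|g|\,|x^m|+\frac\theta A+2k\delta.$$

Together with (5) and (6), it follows that

$$\theta\le A(1+|x^m|)\,|g|+(2A+1)k\delta.$$

One of the two terms on the right is at least $\theta/2$. If it is the first, (3) bounds $\delta$ below by a positive constant. So in both cases $\delta\ge b/k$ for a fixed $b>0$. Then $\epsilon_k\ge b\tau_k/k$, contradicting (5). **Q.E.D.**

The argument under Condition B relies on averaging. A hyperplane that nearly supports a convex set at a weighted mean, with weights bounded below, must nearly contain every point being averaged. The exact version of this fact underlies the relative interior rule of Werner and Průša [WeP19].

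**Proposition 3:** Let Condition B hold, let $\phi$ be even, and let $\alpha_I^k\ge\alpha>0$ for all $k$ and $I\in\mathcal I$. Then $f(x^k)\to\inf f$.

**Proof:** Suppose the contrary, so that (5) holds. Put

$$d_I^k=y_I^k-x^k,\qquad \eta_k=(\epsilon_k+\epsilon_{k+1})/\alpha.$$

Then $\sum\eta_k<\infty$. By (3), $\delta_I^k\le\epsilon_k/\alpha$ and $g_I^k\to0$.

Fix an edge $E=\{i,j\}$ and write $g^k=g_E^k$. For every $I\in\mathcal I$,

$$\langle g^{k+1},y_I^k-x^{k+1}\rangle\le\langle g^{k+1},y_I^k-y_E^{k+1}\rangle\le f(y_I^k)-f(y_E^{k+1})\le\eta_k.$$

The leftmost quantities have weighted mean zero by (2), so each is at least $-\eta_k/\alpha$. Hence $|\langle g^{k+1},d_I^k-d_E^k\rangle|\le2\eta_k/\alpha$. Also $|\langle g^{k+1},d_E^k\rangle|\le2\eta_k$ by (4). Therefore

$$|\langle g^{k+1},d_I^k\rangle|\le4\eta_k/\alpha\qquad\forall\,I\in\mathcal I.\tag{7}$$

We next use the iterates to orient $E$. Let $\Gamma$ be the convex cone of vectors $g$ that vanish outside $E$ and for which $\langle g,\cdot\rangle$ is bounded above on $S$. It contains every $g^k$. We claim that there is a $\gamma>0$ such that

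$$g\in\Gamma,\ \ |g|<\gamma,\ \ x\in S,\ \ \langle g,x\rangle\ge\theta\quad\Longrightarrow\quad\min\{g_ix_i,\,g_jx_j\}<0.\tag{8}$$

Otherwise there are $v^\nu\in\Gamma$ and $z^\nu\in S$ with $v^\nu\to0$, $\langle v^\nu,z^\nu\rangle\ge\theta$, and both products nonnegative. Pass to a subsequence on which each of $v_i^\nu,v_j^\nu,z_i^\nu,z_j^\nu$ has constant sign and, say, $v_j^\nu z_j^\nu\ge\theta/2$. Then $|z_j^\nu|\to\infty$, so $\langle v^1,z^\nu\rangle\ge|v_j^1|\,|z_j^\nu|\to\infty$. This contradicts $v^1\in\Gamma$ and proves (8).

By (5) and (7), for large $k$ the hypotheses of (8) hold at the three pairs

$$(g^k,x^k),\qquad(g^{k+1},x^k),\qquad(g^{k+1},x^{k+1}).$$

They also hold on the two segments joining consecutive pairs, because only one argument varies on each segment. Along this path one product is negative and the other positive. By continuity, their roles cannot switch.

Thus the same endpoint of $E$, say $j$, has the positive product for all large $k$. Orient $E$ from $j$ to $i$. For large $k$ we have

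$$g_j^kx_j^k\ge\theta+|g_i^kx_i^k|,\tag{9}$$

and in particular $|x_j^k|\to\infty$. Orient all edges in this way.

Fix $I\in\mathcal I$ and a large $k$. For each nonisolated vertex $l$, put $\rho_l=|(d_I^k)_l|/|x_l^{k+1}|$. For an arc from $j$ to $i$, (7) gives

$$|g_j^{k+1}(d_I^k)_j|\le|g_i^{k+1}(d_I^k)_i|+4\eta_k/\alpha,$$

where $g^{k+1}$ is the subgradient belonging to that edge. Dividing by $g_j^{k+1}x_j^{k+1}$ and using (9), we obtain

$$\rho_j\le\rho_i+\frac{4\eta_k}{\alpha\theta}.$$

If either endpoint of the arc lies in $I$, we can use (4) before dividing, and we obtain $\rho_j\le5\eta_k/(\alpha\theta)$.

Now let $j$ be the vertex supplied by Condition B for this orientation. Since $J=\emptyset$, we have $R(j)\ne\{j\}$. So an arc leaves $j$, and $|x_j^k|\to\infty$. For every $I$, there is a directed path from $j$, with between $1$ and $n-1$ arcs, whose last arc has an endpoint in $I$. Applying the preceding bounds along this path gives $\rho_j\le5n\eta_k/(\alpha\theta)$. Averaging over $I$ yields

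$$|x_j^{k+1}-x_j^k|\le\frac{5n\eta_k}{\alpha\theta}\,|x_j^{k+1}|.$$

Since $\sum\eta_k<\infty$, the sequence $\{x_j^k\}$ is bounded, a contradiction. **Q.E.D.**

We illustrate Prop. 1 with some families. Call a family *admissible* if it satisfies Condition A or B.

* A partition into two or more blocks is admissible exactly when some block is a singleton, because each $R(j)$ lies within a block.
* The family of all two-element sets is admissible. Indeed, every orientation of a complete graph has a vertex from which all the others are reachable.
* Every family is admissible when $n\le3$. A family with no tight member must then contain all three pairs, so Condition B holds.
* The family of all sets with $n-1$ elements is not admissible when $n\ge4$.
* The edge set of a cycle of length $n$ is admissible exactly when $n\le5$. Every orientation has a set $R(j)$ containing three consecutive vertices, and four if $n\geq5$ is odd. For $n\ge6$, an orientation that alternates as far as possible leaves an edge outside each $R(j)$.

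## 4. NECESSITY OF THE CONDITIONS

In this section we prove Prop. 1(b), and we assume its hypotheses. Let $\bar c=\sup_k c^k$. We construct the iterates first, with a polyhedral model of the cost at each iteration, and then take the supremum of the models. Fitting a convex function to a prescribed trajectory is a standard device; see [THG17] and [BoP22]. The task is to find a trajectory that is compatible with all the subproblems at once.

We begin with a normalization.

If $J=\emptyset$, every member has at least two elements, and there is an orientation for which each $R(j)$ is disjoint from some member. Number the vertices so that arcs between different strongly connected components go from smaller to larger indices. Then reorient every edge from its smaller to its larger endpoint. No $R(j)$ is enlarged, and now $R(j)\subset\{j,\dots,n\}$.

If $J\ne\emptyset$, we let $f$ be independent of all but one of the variables in $J$, and discard those variables. So we may assume $J=\{1\}$. Every member then has at least three elements, $R(j)=\{j\}$ for all $j$, and $R(j)$ is disjoint from some member whenever $j\ge2$.

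### The order in which coordinates move

The iterations are grouped into phases, indexed by positive integers $p$ and scheduled by the classical ruler sequence. Let $2^{\nu(p)}$ be the largest power of 2 dividing $p$, and put

$$\ell(p)=\max\{1,n-\nu(p)\},\qquad U_p=R(\ell(p)),\qquad L=2^{n-1}.$$

Every index occurs as $\ell(p)$ in any $L$ consecutive phases. Let $t_p(i)$ be the first $q>p$ with $i\in U_q$. We define a transitive relation by

$$j\prec_p i\quad\Longleftrightarrow\quad j<i,\qquad (j\in U_p\Rightarrow i\in U_p),\qquad t_p(i)\le t_p(j).\tag{10}$$

Call $i$ *covered* in phase $p$ if every member of $\mathcal I$ contains an index $j\prec_p i$.

Call $p$ a *drift phase* if $J=\{1\}$ and $\ell(p)=1$. In a drift phase, the index 1 is related by $\prec_p$ to no other index.

**Lemma 2:** (a) If $j\prec_p i$ and $i\notin U_{p+1}$, then $j\notin U_{p+1}$ and $j\prec_{p+1}i$.

(b) If $j$ is covered in phase $p$ and $j\prec_p i$, then $i$ is covered in phase $p$. If $i$ is covered in phase $p$ and $i\notin U_{p+1}$, then $i$ is covered in phase $p+1$.

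(c) Every member of $\mathcal I$ contains a pair $j\prec_p i$ with $j$ not covered in phase $p$.

**Proof:** Part (a) follows from (10), and part (b) follows from transitivity and part (a).

For part (c), it suffices to find some related pair in each member $I$. Among such pairs, one with smallest first index has that index uncovered.

If $I=\{j,i\}$ with $j<i$, then $j\in U_q$ implies $i\in U_q$ for every $q$, so $j\prec_p i$.

For larger members we use the following fact:

$(*)$ If $U_q$ contains an index smaller than $i$, then $t_q(i)\le t_q(j)$ for all $j<i$.

Indeed, such a $q$ is a multiple of $2^{n-i+1}$. The phase $q+2^{n-i}$ has label $i$ and precedes the next such multiple.

Now let $i_1<i_2<i_3$ belong to $I$. If both $i_1$ and $i_2$ lie in $U_p$, then $i_1\prec_p i_2$ by $(*)$. If exactly one lies in $U_p$, the other precedes $i_3$ in the relation $\prec_p$, again by $(*)$.

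If neither lies in $U_p$, put $q=t_p(i_1)$. If $t_p(i_2)\le q$ or $t_p(i_3)\le q$, we have a related pair starting at $i_1$. Otherwise $t_p$ and $t_q$ agree at both $i_2$ and $i_3$, and $(*)$ at $q$ gives $i_2\prec_p i_3$. **Q.E.D.**

### Scales and directions

Put

$$\beta=\frac1{4(n+1)},\qquad K=112(n+1),\qquad \sigma_p=K^{-p},$$

$$D_i^p=K^{(8L)^ip^2},\qquad\Delta_i^p=D_i^{p+L+1}.$$

Let $N_p=(D_2^p)^{1/4}$ in a drift phase and $N_p=(D_1^p)^{1/4}$ otherwise. These numbers are integers. Comparing exponents, and using $2L+3\le4L$, we find that

$$\frac{\Delta_j^{q+L+1}}{D_j^p}\le\Big(\frac{\Delta_i^q}{\Delta_i^p}\Big)^{1/2}\qquad\forall\,j<i,\ q>p.\tag{11}$$

We use only phases $p\ge p_0$, with $p_0$ sufficiently large. Below, $C$ denotes constants depending only on $n,\alpha,c^0,\bar c$. The terms $o(1)$ tend to zero as $p\to\infty$, uniformly in all other indices, including $p_0$.

Let $e_i$ be the $i$th unit vector, and put

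$$F^p=\sum_{i\in U_p}\Delta_i^pe_i,\qquad B_i^p=-\sum_{j\prec_p i}D_j^pe_j,$$

except that $F^p=0$ in a drift phase. Phase $p$ has two lists of directions, in which "covered" refers to phase $p$.

* The *travel directions* are $F^p$, the vectors $\Delta_i^pe_i$ with $i$ covered and $i\notin U_p$, and the vectors $B_i^p$ with $i$ not covered.
* The *closing directions* are $\alpha F^{p+1}$, the vectors $\Delta_i^pe_i$ with $i$ covered and $i\notin U_{p+1}$, and the vectors $B_i^p$ with $i$ not covered.

Each direction vanishes on some member of $\mathcal I$. For the first kind this follows from the normalization. For the second, a covered index differs from 1 and so lies outside $J$. For the third, it is the definition of being uncovered. We assign each direction to one such member.

For each pair $j\prec_p i$ with $j$ not covered, define the *pair vector*

$$a=\frac{e_j}{D_j^p}-\frac{\kappa\,e_i}{\Delta_i^p},\qquad\kappa=\begin{cases}1+\Delta_j^p/D_j^p&\text{if }j\in U_p,\\1&\text{otherwise.}\end{cases}\tag{12}$$

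By (11), $\kappa\le2(\Delta_i^{p+1}/\Delta_i^p)^{1/2}$. Hence

$$\kappa D_i^{p+L}/\Delta_i^p=\kappa\Delta_i^{p-1}/\Delta_i^p=o(1).\tag{13}$$

**Lemma 3:** Let $a$ be a pair vector of phase $p$. Then $\langle a,u\rangle\le0$ for every travel or closing direction $u$ of that phase. The sum of these products over the travel directions is $-\mu(a)$, where $1/2\le\mu(a)\le n+1$. Their sum over the closing directions is at most $-1/2$.

**Proof:** Let $a$ be given by (12). The product with $F^p$ is $-1$ if $i\in U_p$, and zero otherwise. The product with $\alpha F^{p+1}$ is at most $-1$ if $i\in U_{p+1}$, by (11), and zero otherwise, by Lemma 2(a).

For covered $l$, the product with $\Delta_l^pe_l$ is zero unless $l=i$, when it equals $-\kappa$. If $\Delta_i^pe_i$ is a travel direction, then $i\notin U_p$ and $\kappa=1$.

The product with $B_l^p$ lies in $[-1,-1/2]$ if $j\prec_p l$, by (13). Otherwise it is zero, by transitivity.

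Each list has at most $n+1$ directions. Whether or not $i$ is covered, at least one direction in each list gives a product of at most $-1/2$. **Q.E.D.**

### The models and the iterates

We start phase $p_0$ at the point with components $x_i^0=\Delta_i^{p_0-1}$. Phase $p$ consists of $N_p+1$ iterations, numbered $t=0,\dots,N_p$. The last of them is the *closing iteration*.

If iteration $k$ has number $t$ in phase $p$, put $r_k=1-t/N_p$ and

$$f_k(y)=1+\sigma_p\Big[\beta+r_k+\frac{r_k^2}2+(1+r_k)M_p(y-x^k)\Big]-\gamma_py_1.\tag{14}$$

Here $M_p(d)=\max_a\langle a,d\rangle/\mu(a)$, the maximum being over the pair vectors of phase $p$. In a drift phase $\gamma_p=\Delta_1^p/\sum c^k$, with the sum taken over the iterations of that phase. In other phases $\gamma_p=0$.

**Lemma 4:** For every $I\in\mathcal I$, problem (1) with $f$ replaced by $f_k$ has a solution $x^k+c^k\gamma_pe_1+w_I^k$ such that $|(w_I^k)_i|\le N_p^{-7}D_i^p$ for all $i$.

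**Proof:** Write $N=N_p$. In a drift phase, $1\in I$ and $M_p$ does not depend on the first coordinate. That coordinate therefore moves by exactly $c^k\gamma_p$, and we may disregard it. In all phases, the remaining coordinates satisfy $D_i^p\ge N^4$.

We must minimize

$$\lambda M_p(d)+\frac{\|d_I\|^2}{2c^k},\qquad \lambda=\sigma_p(1+r_k)\le1.$$

By Lemma 2(c), some pair vector $a$ vanishes outside $I$, and $\|a/\mu(a)\|\le4N^{-4}$. The objective is thus bounded below. The problem can be written as a quadratic program, and a feasible quadratic program that is bounded below has a solution [FrW56]. Comparing a solution $d$ with zero gives

$$\|d_I\|\le8\bar cN^{-4},\qquad-32\bar cN^{-8}\le M_p(d)\le0.$$

Put $s=32(n+1)\bar cN^{-8}$ and $Q=\Delta_n^p/D_n^p$. In the variables $\xi_i=d_i'/D_i^p$, the condition $M_p(d')\le M_p(d)$ is a system of inequalities

$$\xi_j-b_{ji}\xi_i\le-s_{ji},\qquad j<i,\quad 1/Q\le b_{ji}\le1/2,\quad0\le s_{ji}\le s.$$

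Its solution set is closed under componentwise maximum and minimum. It contains the vectors $\xi^-$ and $\xi^+$ with $\xi_i^-=-2s$ and $\xi_i^+=s(2Q)^i$.

We may therefore truncate the scaled components of $d$ to the intervals $[\xi_i^-,\xi_i^+]$. This changes no component in $I$, so the truncated vector is also optimal. Finally, $s(2Q)^n\le N^{-7}$, because $\log Q=O(p)$ while $\log N$ is of order $p^2$. **Q.E.D.**

Let $u_I^k$ be the sum of the travel directions assigned to $I$, divided by $N_p$, if $t<N_p$. Let it be the sum of the closing directions assigned to $I$ if $t=N_p$. Define

$$y_I^k=x^k+c^k\gamma_pe_1+w_I^k+u_I^k/\alpha_I^k,\tag{15}$$

and define $x^{k+1}$ by (2). The vector $u_I^k$ vanishes on $I$, and by Lemma 3 it is a direction along which $f_k$ does not increase. Hence $y_I^k$ solves (1) for the model $f_k$.

### Comparison of different phases

A *point of phase $q$* is an $x^k$ or a $y_I^k$ with $k$ in that phase. By (15), such a point is the sum of $x^0$ and the following terms:

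* All travel and closing directions of earlier phases, each with coefficient 1.
* The travel directions of phase $q$, with the common coefficient $t/N_q$.
* For a point $y_I^k$ of the closing iteration, the closing directions of phase $q$, with coefficients in $[0,1/\alpha]$.
* The drift terms, which add up to $\Delta_1^pe_1$ over a complete drift phase $p$.
* A *remainder* for each phase $p\le q$. It consists of the contributions of the vectors $w$ and, for a point $y_I^k$ with $t<N_q$ and $p=q$, the last term of (15). Its $i$th component has magnitude at most $N_p^{-1/2}D_i^p$.

Say that $i$ is *raised* in phase $p$ if it lies in $U_p$ or is covered. The travel directions of the first two kinds, together with the drift, add exactly $\Delta_i^p$ to a raised coordinate and nothing to the others.

Only the vectors $B_l^p$ and the remainders can decrease a coordinate. Through phase $q$, their contributions to coordinate $i$ have total magnitude at most $CD_i^q$. Every index is raised at least once in any $L$ consecutive phases, and $\Delta_i^{q-L}=D_i^{q+1}$. With our choice of $x^0$, it follows that every point $y$ of phase $q$ satisfies

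$$\tfrac12D_i^{q+1}\le y_i\le2\Delta_i^{q+1}\qquad\forall\,i.\tag{16}$$

Denote by $\underline x^p$ and $\bar x^p$ the iterates $x^k$ of phase $p$ with $t=0$ and $t=N_p$, respectively.

**Lemma 5:** Let $a$ be a pair vector of phase $p$. Then:

(a) $\langle a,\underline x^p\rangle\ge K^{2p}$.

(b) $\langle a,y-\underline x^p\rangle\le2$ for every point $y$ of an earlier phase.

(c) $\langle a,y-\bar x^p\rangle\le-1/3$ for every point $y$ of a later phase.

**Proof:** Let $a$ be given by (12). Put $x'=\underline x^p-\alpha F^p$, or $x'=x^0$ if $p=p_0$. The reasoning that gave (16) shows that $x_j'\ge D_j^{p+1}/2$ and $0\le x_i'\le C\Delta_i^{p-1}$.

(a) We have $\langle a,F^p\rangle\in\{0,-1\}$. Using (13), we obtain

$$\langle a,\underline x^p\rangle\ge\frac{D_j^{p+1}}{2D_j^p}-1-o(1)\ge K^{2p}.$$

(b) Let $y$ belong to phase $q<p$. Separate its multiple of $F^p$ by writing $y=y'+\zeta F^p$, where $0\le\zeta\le1$. Then $y_i'\ge0$. We claim that

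$$y_j'\le x_j'+CD_j^{p-1}.$$

Apart from remainders, every positive contribution to $y_j'$ also occurs in $x_j'$, with the possible exception of those from the closing directions of phase $q$.

If $q\le p-2$, these exceptional contributions total at most $\Delta_j^{q+1}$. By Lemma 2(b), they occur only if $j$ is raised in phase $q+1$. That raise adds $\Delta_j^{q+1}$ to $x_j'$ and compensates for them.

If $q=p-1$, there are no exceptional contributions. The multiple of $F^p$ has been removed, and $\Delta_j^{p-1}e_j$ is not a closing direction, since otherwise $j$ would be covered in phase $p$. This proves the claim.

By (13), it follows that $\langle a,y'-x'\rangle\le o(1)$. Adding $\langle a,(\zeta-\alpha)F^p\rangle\le1$ gives the result.

(c) Let $q_0\le p+L$ be the first phase after $p$ in which $i$ is raised. By Lemma 2(a)–(b), $j$ is not raised in the phases strictly between $p$ and $q_0$. Moreover, $j\in U_{q_0}$ only if $i\in U_{q_0}$. In particular, neither coordinate is affected by drift in phases $p,\dots,q_0$.

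Suppose first that $y$ precedes the closing iteration of phase $q_0$. The closing directions of phase $p$ contribute at most $-1/2$ to $\langle a,y-\bar x^p\rangle$, by Lemma 3. The subsequent vectors $B_l^q$ and the remainders contribute at most $o(1)$, by (13) and the growth of $N_q$.

Only two other terms can affect coordinates $i$ and $j$. One is a nonnegative multiple of $F^{q_0}$. The other is a nonnegative multiple of the sum of the travel directions of the first two kinds in phase $q_0$. Each of these two vectors either vanishes at both coordinates, or has $i$th component $\Delta_i^{q_0}$ and $j$th component at most $\Delta_j^{q_0}$. Its product with $a$ is nonpositive by (11). This proves (c) in the first case.

Otherwise, let $y$ belong to phase $q\ge q_0$. There is a phase $q'\ge\max\{p+1,q-L\}$ in which $i$ is raised and whose travel is complete when $y$ is generated. Hence

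$$y_i-\bar x_i^p\ge\Delta_i^{q'}-CD_i^q\ge\tfrac12\Delta_i^{q'},\qquad y_j-\bar x_j^p\le2\Delta_j^{q'+L+1},$$

where the last inequality follows from (16). With $\rho=\Delta_i^{q'}/\Delta_i^p$, (11) gives

$$\langle a,y-\bar x^p\rangle\le2\sqrt\rho-\rho/2\le-1.$$

**Q.E.D.**

**Proof of Proposition 1(b):** Define

$$f=\max\Big\{0,\ \sup_kf_k\Big\}.$$

If $k$ and $m$ belong to the same phase $p$, Lemmas 3 and 4 give, for each pair vector of that phase,

$$\Big|\frac{\langle a,x^k-x^m\rangle}{\mu(a)}-(r_k-r_m)\Big|\le CN_p^{-6}.\tag{17}$$

By (17) and Lemma 5(a), $M_p(-x^k)\le2-K^{2p}/(n+1)$. Thus $f_k(0)\le0$ for all $k$. The models also have a common Lipschitz constant. Hence $f$ is finite, convex, and Lipschitz, and $\min f=f(0)=0$.

Fix $y=y_I^k$ in phase $p$. A pair vector that vanishes outside $I$ shows that $M_p(y-x^k)\ge-CN_p^{-7}$. In a drift phase, (16) gives

$$0\le\gamma_py_1\le\frac{2\Delta_1^p\Delta_1^{p+1}}{c^0N_p}=K^{(16L-16L^2)p^2+O(p)}=o(1)\,\sigma_p.$$

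Therefore, in every phase,

$$f_k(y)\ge1+\beta\sigma_p/2.\tag{18}$$

We show that $f_m(y)\le f_k(y)$ for all $m\ne k$.

If $m$ is in phase $p$, then (15), (17), and Lemma 3 give $M_p(y-x^m)\le r_k-r_m+CN_p^{-6}$. Substituting in (14),

$$f_m(y)-f_k(y)\le\sigma_p\big[-\tfrac12(r_k-r_m)^2+CN_p^{-6}\big]\le0,$$

because $|r_k-r_m|\ge1/N_p$.

If $m$ is in a phase $q<p$, Lemma 5(c) and (17) give

$$M_q(y-x^m)\le-r_m-\frac1{3(n+1)}+CN_q^{-6}\le-r_m-\beta.$$

Since $y_1\ge0$, we obtain $f_m(y)\le1\le f_k(y)$.

If $m$ is in a phase $q>p$, Lemma 5(b) and (17) give $M_q(y-x^m)\le6$. By the choice of $K$ and (18),

$$f_m(y)\le1+14\sigma_q\le1+\beta\sigma_p/2\le f_k(y).$$

We conclude that $f(y)=f_k(y)$. Since $f\ge f_k$ everywhere and $y$ solves (1) for $f_k$, it also solves (1) for $f$. The sequence is therefore generated by the parallel PPM algorithm, and $f(x^k)\ge f(y_I^k)\ge1$ for all $k$. **Q.E.D.**

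The construction selects particular solutions of (1), as the definition of the algorithm permits. We do not address variants in which a rule for choosing among multiple solutions is imposed.

## 5. SEQUENTIAL ALGORITHMS

Suppose now that each iteration gives weight 1 to a single member of $\mathcal I$. Suppose also that, for some $T$, every member is used in any $T$ consecutive iterations. We call such a schedule *essentially cyclic*. In this setting Condition B no longer suffices.

**Proposition 4:** Fix an essentially cyclic schedule.

(a) If Condition A holds and $\phi$ is even, then $f(x^k)\to\inf f$ for every closed proper convex $f$.

(b) If Condition A fails, $\phi(t)=t^2/2$, and $c^k\le\bar c<\infty$, then there exist a closed proper convex $f$ with $\min f=0$, and a generated sequence, such that $f(x^k)\ge1$ for all $k$.

**Proof:** Part (a) follows from Prop. 2(b).

For part (b), discard the variables in $J$. Then every member has at least two elements, and every index is omitted by some member. Read indices modulo $n$, and define

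$$f(x)=\max_i\big(\sqrt{x_{i+1}}-\sqrt{x_i}\big)_+^2\qquad\text{for }x\ge0,$$

with $f=\infty$ elsewhere. This function is closed and convex because

$$(\sqrt s-\sqrt t)_+^2=\sup_{0\le u<1}\Big\{us-\frac{ut}{1-u}\Big\},\qquad s,t\ge0.$$

For $i\in I$, let $i'$ be the next element of $I$ in cyclic order, and let $m_i$ be the number of steps from $i$ to $i'$. By telescoping,

$$f(x)\ge f_I(x_I):=\max_{i\in I}\frac{(\sqrt{x_{i'}}-\sqrt{x_i})_+^2}{m_i^2},$$

where $f_I=\infty$ outside the nonnegative orthant.

Call $x$ a *$(b,r)$-ladder* if the numbers $\sqrt{x_i}$, read cyclically from some base index, start at $b$ and increase by $n-1$ increments lying in $[r,2]$. Let $x$ be such a ladder, with $r\ge1$ and $b$ large.

The subgradients of $f_I$ at $x_I$ have Euclidean norm at most $3/b$. By monotonicity of $\partial f_I$, the proximal point $y_I$ of $f_I$ at $x_I$ is within $3\bar c/b$ of $x_I$. Hence

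$$|\sqrt{y_i}-\sqrt{x_i}|\le\eta:=3\bar c/b^2,\qquad i\in I.$$

Also $f_I(y_I)\le f_I(x_I)\le4$. List $I$ in the order of the ladder. The average increments of $\sqrt{y_i}$ between successive elements of this list then lie in $[r-2\eta,2]$.

Extend $\sqrt{y_i}$ affinely between these elements. After the last element, continue with the last average increment through all the remaining indices. The resulting $y$ satisfies $f(y)=f_I(y_I)$, so it solves (1).

It is a $(b',r-2\eta)$-ladder with $b'\ge b-\eta$. If the old base index lies in $I$, it remains the base index. Otherwise $b'\ge b+1-\eta$. The latter case occurs at least once in any $T$ consecutive iterations.

Start from a $(b_0,2)$-ladder, with $b_0$ so large that

$$\sum_{k\ge0}\frac{3\bar c}{(b_0-\tfrac12+\lfloor k/T\rfloor)^2}\le\frac12.$$

By induction, $x^k$ is a ladder with $b\ge b_0-\tfrac12+\lfloor k/T\rfloor$ and $r\ge1$. Thus $f(x^k)\ge1$, while $\min f=f(0)=0$. **Q.E.D.**

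The family $\{\{1,2\},\{2,3\},\{1,3\}\}$ satisfies Condition B but not Condition A. For quadratic $\phi$ and constant $c^k$, averaging its three steps with fixed positive weights always gives a minimizing sequence, whereas applying the same steps cyclically need not.

## 6. CONSEQUENCES FOR MULTIPLIER METHODS

Consider minimizing $h_0(z)$ subject to $h_i(z)\le0$, $i=1,\dots,n$, where $h_0$ is closed proper convex and $h_1,\dots,h_n$ are real-valued and convex. Let

$$f(x)=\sup_z\Big\{-h_0(z)-\sum_{i=1}^nx_ih_i(z)\Big\}\qquad\text{for }x\ge0,$$

with $f=\infty$ elsewhere, and take $\phi(t)=t^2/2$.

Suppose that the level sets of the program are bounded, and that some feasible point in the relative interior of $\operatorname{dom}h_0$ satisfies all nonaffine constraints strictly. It is shown in [BeT94, Sec. 5] that $-\min f$ is then the optimal value. It is also shown there that (1) can be solved by an augmented Lagrangian step that penalizes the constraints in $I$ and retains the others.

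To obtain compactness, [BeT94, Prop. 5] additionally requires a point that satisfies all the constraints strictly. By Prop. 1(a), this requirement is unnecessary for convergence of $-f(x^k)$ to the optimal value, provided that $\mathcal I$ is admissible and the weights are bounded away from zero. For such families and weights, the dual values in fact converge to the dual optimal value whenever $f$ is proper and the iterates exist, even if the program has no Kuhn–Tucker vector.
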